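# GLOBAL DYNAMICAL SOLVERS FOR NONLINEAR PROGRAMS BEYOND THE MANGASARIAN–FROMOVITZ AND CONSTANT RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic constructed a locally Lipschitz system that preserves feasibility, has the KKT points of a nonlinear program as its equilibria, stabilizes the isolated strict minima and approaches the KKT set from every initial point. They assumed linear independence of the active gradients and three global hypotheses. We obtain the same conclusions from an error bound and a rank condition imposed only at feasible points. This requirement is strictly weaker than each of the Mangasarian–Fromovitz, constant rank and CRSC qualifications. With one additional scalar state we also dispense with the three global hypotheses: compactness of the feasible sublevel sets is enough. Counterexamples show that neither half of our qualification can be deleted and that the additional state cannot be avoided.

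## 1. Introduction

A differential equation whose trajectories approach the critical points of a Nonlinear Programming (NLP) problem is called a *dynamical NLP solver*. Karafyllis and Krstic [9] asked for a solver with six properties.

Property 1: The right hand side is locally Lipschitz and defined everywhere.

Property 2: The equilibria coincide with the Karush–Kuhn–Tucker (KKT) points.

Property 3: The right hand side is given by a formula in which the KKT points do not appear.

Property 4: All solutions approach the KKT set, and strict local minima that are isolated KKT points are locally asymptotically stable.

Property 5: Solutions that start feasible remain feasible.

Property 6: Convexity is not needed.

Their main result [9, Theorem 5.3] achieves this under four assumptions: a compactness condition (A1), the linear independence constraint qualification (LICQ) (A2), absence of infeasible critical points of the quadratic penalty (A3), and a condition (A4) on the constructed field at infinity. They point out that LICQ is restrictive.

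The closest later construction is the safe gradient flow of Allibhoy and Cortés [3]. It is defined near the feasible set by a quadratic program, under the Mangasarian–Fromovitz constraint qualification (MFCQ). Feedback laws defined by quadratic programs can fail to be Lipschitz even under MFCQ [12]. The Lipschitz reformulations in [1] presuppose Slater's condition, a Lipschitz constraint map or a known Lipschitz selection. Solvers with an additional scalar state appear in [2], where the state is a penalty weight, and in [10], where it is a timer. Both papers make assumptions that exclude infeasible traps.

We make three contributions.

1) We prove the conclusions of [9, Theorem 5.3] with LICQ replaced by an error bound and a rank condition along the feasible set, and with (A4) replaced by a geometric consequence of it (Theorem 5.3, Part I). The formula uses neither the error bound constant nor the rank.

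2) With one additional state, initialized at zero, we remove (A1), (A3) and (A4) (Theorem 5.3, Part II). The feasible set may be disconnected, and the penalty may have any number of infeasible local minima.

3) We show that Properties 1, 2 and 5 can be incompatible under the error bound alone, hence under the Abadie and Guignard qualifications, and also under the cone-continuity property of [6].

Several ingredients are borrowed. The use of two Lyapunov-like functions and the form of the field (4.1) come from [9]. The subspace component of the active gradients was introduced in [5], and a related relaxation of its constant rank condition is studied in [4]. The regularization in (5.1) follows Wright's stabilized SQP method [13]. The mean (5.2) is a localized form of the Steiner point, a classical Lipschitz selection [1,7]. Dense search driven by an integrated error is Mårtensson's idea from universal adaptive control [8,11].

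Section 2 states the problem. Section 3 gives a LaSalle-type theorem, which Section 4 uses to design two feedback laws. Section 5 contains the main result. Special cases, examples and conclusions follow in Sections 6–8. Auxiliary results are proved in the Appendix.

*Notation.*

* $|\cdot|$ is the Euclidean norm, a prime denotes transposition, and gradients are row vectors.
* $x^+$ and $x^-$ are the componentwise maximum and minimum of $x$ and $0$.
* $\omega(x_0)$ is the positive limit set of the solution starting at $x_0$.

## 2. Problem Description

We study
$$\min\{\theta(x):x\in S\},\qquad S:=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le 0\}\neq\emptyset, \tag{2.1}$$
where $\theta:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^k$ are of class $C^2$. Put $p:=2m+k$ and $c:=(h',-h',g')'$, so that $S=\{c\le0\}$. Let $C(x)$ be the Jacobian of $c$, and define
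$$\rho(x):=|c(x)^+|,\qquad V(x):=\tfrac12\rho(x)^2=\tfrac12|h(x)|^2+\tfrac12|g(x)^+|^2. \tag{2.2}$$
The gradient $\nabla V=(c^+)'C$ is locally Lipschitz. The KKT set is
$$\Phi:=\{x\in S:\ \nabla\theta(x)'+C(x)'\mu=0\ \text{ and }\ \mu'c(x)=0\ \text{ for some }\mu\in\mathbb R^p_+\}. \tag{2.3}$$

The basic well-posedness assumption of [9] is the following.

**(H1)** *The set $\{x\in S:\theta(x)\le\theta(x_0)\}$ is compact for each $x_0\in S$.*

We seek solvers with Properties 1–6 under as little as possible beyond (H1).

## 3. An Extension of LaSalle's Theorem

The next result is a variant of [9, Theorem 3.3]. Its added feature is the integral estimate in (b), which will stop the search in Section 4. The proof is in the Appendix.

**Theorem 3.1:** *Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, and let $V\ge0$ and $\theta$ be $C^1$ functions with $\nabla Vf\le0$ on $\mathbb R^n$. Put $\rho=\sqrt{2V}$ and $S=\{V=0\}$. Suppose that a compact set $U$, a continuous function $r\ge0$ and a constant $K\ge0$ satisfy*
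$$\nabla\theta f\le-r\ \text{ on }U\cap S,\qquad \nabla\theta f+K\frac{\nabla Vf}{\rho}\le-r\ \text{ on }U\setminus S. \tag{3.1}$$
*Then the following hold for $\dot x=f(x)$.*

*(a) If a solution stays in $U$ for all $t\ge0$, then $r(x(t))\to0$.*

*(b) Suppose that the set $X$ of minimizers of $\theta$ over $S\cap U$ is non-empty and lies in the interior of $U$. Then for each $\varepsilon>0$ there is $\delta>0$ such that every solution with $\operatorname{dist}(x(0),X)<\delta$ exists and stays in $U$ for all $t\ge0$, and satisfies*
$$\operatorname{dist}(x(t),X)<\varepsilon\quad(t\ge0),\qquad \int_0^\infty r(x(t))\,dt<\varepsilon .$$

## 4. Feedback Construction

In this section $V\ge0$ and $\theta$ are any functions with locally Lipschitz gradients, $\rho=\sqrt{2V}$ is locally Lipschitz, and $S=\{V=0\}\ne\emptyset$. We are given a locally Lipschitz field $F:\mathbb R^n\to\mathbb R^n$, and we assume:

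**(F1)** *$\nabla VF\le0$ and $\nabla\theta F\le0$ on $\mathbb R^n$, and $F$ vanishes on $\Phi_F:=\{x\in S:\nabla\theta(x)F(x)=0\}$.*

**(F2)** *Each point of $S$ has a neighborhood on which $|\nabla V|\ge\gamma\rho$ for some $\gamma>0$.*

For a locally Lipschitz function $\psi\ge0$ that is positive outside $S$, define
$$f:=F-\psi\nabla V'-\big(|\nabla V|^2I_n-\nabla V'\nabla V\big)\nabla\theta',\qquad r:=|\nabla\theta F|+\psi\rho. \tag{4.1}$$
Then $f=F$ on $S$, and $\{r=0\}=\Phi_F$. With $D:=|\nabla V|^2|\nabla\theta|^2-(\nabla\theta\nabla V')^2\ge0$ we have
$$\nabla Vf\le-\psi|\nabla V|^2,\qquad \nabla\theta f=-|\nabla\theta F|-\psi\nabla\theta\nabla V'-D. \tag{4.2}$$
In particular, $S$ is positively invariant for $\dot x=f(x)$.

**Fact:** *If $|\nabla V|\ge\gamma\rho$ on a compact set $U$ for some $\gamma>0$, then (3.1) holds on $U$.*

Indeed, take $K=\gamma^{-1}(\max_U|\nabla\theta|+\gamma^{-1})$. On $U\setminus S$,
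$$K\nabla Vf/\rho\le-K\gamma\psi|\nabla V|\le-\psi|\nabla\theta||\nabla V|-\psi\rho,$$
and (3.1) follows from (4.2). By (F2), the Fact applies to a compact neighborhood of any compact subset of $S$.

The first feedback law is static. Let
$$\Gamma:=\{x\notin S:\ \nabla\theta(x)+s\nabla V(x)=0\text{ for some }s\ge1\}.$$

**(A1)** *$\{x:V(x)\le V(z),\ \theta(x)\le a\}$ is compact for all $z\in\mathbb R^n$ and $a\in\mathbb R$.*

**(A3)** *$\nabla V(x)\ne0$ for $x\notin S$.*

**(A4°)** *$\theta$ is bounded above on $\Gamma\cap\{V\le V(z)\}$ for each $z\in\mathbb R^n$.*

Under (A4°), the function $v\mapsto\sup\{\theta(x):x\in\Gamma,\ V(x)\le v\}$ is non-decreasing and less than $+\infty$ on the interval $V(\mathbb R^n)$. Hence there is a non-decreasing, locally Lipschitz function $\beta$ on that interval with $\theta<\beta(V)$ on $\Gamma$. Define
$$\psi:=(\beta(V)-\theta)^++\frac{D+w^+}{1+|w|},\qquad w:=(\nabla\theta+\nabla V)\nabla V'. \tag{4.3}$$

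**Theorem 4.1:** *Assume (F1), (F2), (A1), (A3) and (A4°), and let $f$ be given by (4.1), (4.3). Then every solution of $\dot x=f(x)$ is defined and bounded on $[0,\infty)$, with $\omega(x_0)\subseteq\Phi_F$. The set of equilibria is $\Phi_F$, and $S$ is positively invariant. Each strict local minimizer of $\theta$ on $S$ is a stable equilibrium, and it is asymptotically stable if it is isolated in $\Phi_F$.*

**Proof:** We first check that $\psi>0$ outside $S$. Suppose that the fraction in (4.3) vanishes at $x\notin S$. Then $D=0$, so (A3) gives $\nabla\theta=-s\nabla V$ for some real $s$. Also $w=(1-s)|\nabla V|^2\le0$. Thus $x\in\Gamma$, and the first term of $\psi$ is positive.

By (4.2) and (A3), every equilibrium lies in $S$. By (F1), the equilibria are therefore the points of $\Phi_F$.

Next, (4.2) gives $(\nabla\theta+\nabla V)f\le-\psi w-D$. The right side is non-positive wherever $\theta\ge\beta(V)$. This is clear if $w\ge0$, and if $w<0$ then $\psi|w|=D|w|/(1+|w|)\le D$.

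Along a solution, $V\le V_0:=V(x_0)$. Hence $\theta+V$ cannot increase while it exceeds $\beta(V_0)+V_0$, and
$$\theta(x(t))\le\max\{\theta(x_0),\beta(V_0)\}+V_0 .$$
By (A1) the solution remains in a compact set $U$. By (F2), (A3) and compactness, the Fact applies to $U$. Theorem 3.1(a) now gives $\omega(x_0)\subseteq\Phi_F$.

For a strict local minimizer $x^*$, apply Theorem 3.1(b) to a small closed ball around $x^*$, for which $X=\{x^*\}$. It shows that $x^*$ is a stable equilibrium. If the ball contains no other point of $\Phi_F$, nearby solutions converge to $x^*$. ◁

The second feedback law is dynamic. It uses a curve $q\in C^1(\mathbb R_+;\mathbb R^n)$, independent of the problem, with the following property.

**(Q)** *$dq/d\tau\to0$ as $\tau\to\infty$, and every point of $\mathbb R^n$ is a limit point of $q(\tau)$ as $\tau\to\infty$.*

We verify in the Appendix that one such curve is
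$$q_j(\tau)=s\sin(s^{2j-1}),\qquad s=\ln(1+\tau),\qquad j=1,\dots,n. \tag{4.4}$$

Take $\psi\equiv1$ in (4.1), so that $r=\rho+|\nabla\theta F|$. On $\mathbb R^n\times\mathbb R_+$ consider
$$\begin{aligned}\dot x&=a(x,\tau)f(x)+b(\tau)\,r(x)\,\big(q(\tau)-x\big),\\ \dot\tau&=\rho(x)+\min(1,\tau)\,|\nabla\theta(x)F(x)|,\end{aligned} \tag{4.5}$$
where
$$a(x,\tau):=\big(\min\{\cos\tau,\ 2+\tau^2-\tau|x|\}\big)^+,\qquad b(\tau):=\tau(-\cos\tau)^+ .$$
The right hand side is locally Lipschitz, and $\dot\tau\ge0$. The state $\tau$ is a clock that alternates between following $f$ and moving $x$ towards the curve $q$.

**Theorem 4.2:** *Assume (F1), (F2), (H1) and (Q). Then:*

*i) Every solution of (4.5) is defined and bounded on $[0,\infty)$, $\tau(t)$ converges, and all limit points of $x(t)$ belong to $\Phi_F$.*

*ii) The set of equilibria is $\Phi_F\times\mathbb R_+$.*

*iii) If $x^*$ is a strict local minimizer of $\theta$ on $S$, then $(x^*,0)$ is a stable equilibrium. If $x^*$ is also isolated in $\Phi_F$, then $x(t)\to x^*$ for all initial states near $(x^*,0)$.*

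*iv) $S\times\{0\}$ is positively invariant, and $\theta$ is non-increasing along solutions in it.*

**Proof:** For $x_0\in S$, the solution of $\dot x=f(x)$ stays in $S$ and does not increase $\theta$. Together with $\tau\equiv0$ it solves (4.5). This proves iv). By (H1) and Theorem 3.1(a), it also proves i) for initial states in $S\times\{0\}$.

At an equilibrium $\rho(x)=0$. If $\tau>0$, the second equation gives $\nabla\theta F=0$. If $\tau=0$, the first gives $F=0$. Conversely, $f$ and $r$ vanish on $\Phi_F$. This proves ii).

Now take a maximal solution starting outside $S\times\{0\}$. Then $\tau(t)>0$ for $t>0$, so after a time shift we may assume $\tau_0:=\tau(0)>0$. By (Q), $|q(\tau)|\le M(1+\tau)$ for some $M$. Fix a time $T$ in the interval of existence. If $t\le T$ and
$$|x(t)|>\max\{2/\tau_0+\tau(T),\ M(1+\tau(T))\},$$
then $a=0$ and $x'\dot x=br(x'q-|x|^2)\le0$ at time $t$. Consequently there is a constant $M_1$, independent of $T$, with
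$$|x(T)|\le M_1(1+\tau(T)). \tag{4.6}$$

**Claim:** *$\tau$ is bounded on the interval of existence.*

**Proof of Claim:** By (H1), the set $X$ of global minimizers of $\theta$ on $S$ is non-empty and compact. Fix $x^*\in X$ and a compact neighborhood $U$ of $X$ to which the Fact applies. Let $\delta$ correspond to $\varepsilon=1$ in Theorem 3.1(b).

Suppose that $\tau$ is unbounded. By (Q), there are arbitrarily large integers $i$ such that $|q-x^*|<\delta/2$ on
$$T_i:=[2\pi i+\tfrac\pi2,\ 2\pi i+\tfrac{3\pi}2].$$
Take such an $i$ with $2\pi i>\max\{1,\tau_0,\max_U|x|\}$. Let $t_1<t_2<t_3$ be the first times at which $\tau-2\pi i$ equals $\frac\pi2$, $\frac{3\pi}2$ and $\frac{5\pi}2$. On $[t_1,t_3]$ we have $\dot\tau=r(x)$.

On $[t_1,t_2]$, $a=0$ and $\dot x=b(\tau)\dot\tau\,(q(\tau)-x)$. Since $\int_{T_i}b\ge4\pi i$, variation of constants yields
$$|x(t_2)-x^*|\le e^{-4\pi i}|x(t_1)-x^*|+\delta/2 .$$
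By (4.6), $|x(t_1)|=O(i)$. We may therefore choose $i$ so that $|x(t_2)-x^*|<\delta$.

On $[t_2,t_3]$, $b=0$. Hence $x(t)=y(s(t))$, where $\dot y=f(y)$, $y(0)=x(t_2)$, and $s(t)$ is the integral of $a$ along the solution over $[t_2,t]$. By Theorem 3.1(b), $x(t)\in U$. Thus $|x|\le\tau$ and $a=\cos\tau$ on this interval. It follows that
$$2=\int_{t_2}^{t_3}\cos(\tau)\,\dot\tau\,dt=\int_{t_2}^{t_3}a\,r(x)\,dt=\int_0^{s(t_3)}r(y(s))\,ds<1,$$
a contradiction. ◁

By the Claim and (4.6), the solution is bounded, so it exists for all $t\ge0$ and $\tau(t)$ converges. The function $\dot\tau$ is integrable and uniformly continuous, so it tends to $0$. Since $\dot\tau\ge\min(1,\tau_0)\,r(x)$, we obtain $r(x(t))\to0$. This proves i).

For iii), let $U$ be a small closed ball around $x^*$ to which the Fact applies and for which $X=\{x^*\}$. Let $0<\varepsilon\le1/(1+|x^*|)$, and let $\delta\le\varepsilon/3$ correspond to $\varepsilon/3$ in Theorem 3.1(b). Suppose that $|x_0-x^*|<\delta$ and $0\le\tau_0<\delta$.

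As long as $\tau\le\varepsilon$, we have $b=0$ and $x(t)=y(s(t))$ as above, now with $y(0)=x_0$. Hence $|x-x^*|<\varepsilon$, $\tau|x|\le1$ and $a=\cos\tau>1/2$. Therefore
$$\tau(t)\le\tau_0+2\int_0^\infty r(y(s))\,ds<\varepsilon .$$
So $\tau$ never reaches $\varepsilon$, and stability follows. If $U\cap\Phi_F=\{x^*\}$, then i) gives $x(t)\to x^*$. ◁

## 5. Construction of a Dynamical NLP Solver

It remains to construct $F$ for problem (2.1), with $V$ given by (2.2). For $\bar x\in S$ let
$$I(\bar x):=\{j:c_j(\bar x)=0\},\qquad J(\bar x):=\big\{j\in I(\bar x):-\nabla c_j(\bar x)\in\operatorname{cone}\{\nabla c_i(\bar x):i\in I(\bar x)\}\big\}.$$
The gradients indexed by $J(\bar x)$ form the *subspace component* [5]. We assume that each $\bar x\in S$ has an open neighborhood $W$ with the following two properties.

**(B1)** *There is $\kappa>0$ with $\operatorname{dist}(x,S)\le\kappa\rho(x)$ for all $x\in W$.*

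**(B2)** *The family $\{\nabla c_j(x):j\in J(\bar x)\}$ has the same rank for all $x\in S\cap W$.*

No rank condition is imposed at infeasible points. For $x,v\in\mathbb R^n$ define
$$E(x,v):=\inf_{\mu\in\mathbb R^p_+}\Big\{|v-C(x)'\mu|+\sum_{j=1}^p\mu_j|c_j(x)|+\rho(x)|\mu|^2\Big\}. \tag{5.1}$$

The following lemma is the central step. It is proved in the Appendix.

**Lemma 5.1:** *Under (B1) and (B2), the infimum in (5.1) is attained, and $E$ is locally Lipschitz on $\mathbb R^n\times\mathbb R^n$.*

Minimizers in (5.1) need not depend continuously on $x$, so we build the field from optimal values only. Let $\nu$ be the uniform probability measure on the unit sphere, and put
$$e(x):=E(x,-\nabla\theta(x)'),\qquad Y(x):=4n\int_{|z|=1}E\Big(x,\,-\nabla\theta(x)'+\frac{e(x)}4z\Big)\,z\,d\nu(z). \tag{5.2}$$
Outside $S$ we correct $Y$ so that it does not increase $V$. Let $u:=|(CY+e\,c^-)^+|$ and
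$$G:=\begin{cases}Y&\text{on }S,\\[1mm] \dfrac{|\nabla V|^2\,Y-\rho\,u\,\nabla V'}{|\nabla V|^2+V^2}&\text{outside }S,\end{cases}\qquad\quad F:=(-\nabla\theta\,G)^+\,G. \tag{5.3}$$
The vector $F(x)$ depends only on $c(x)$, $C(x)$ and $\nabla\theta(x)$. The next lemma is also proved in the Appendix.

**Lemma 5.2:** *Under (B1) and (B2), the field $F$ is locally Lipschitz on $\mathbb R^n$, conditions (F1) and (F2) hold, and $\Phi_F=\Phi$.*

We can now state the main result.

**Theorem 5.3:** *Suppose that (B1) and (B2) hold for problem (2.1), and let $F$ be given by (5.1)–(5.3).*

***Part I.*** *Under (A1), (A3) and (A4°), the locally Lipschitz system $\dot x=f(x)$ on $\mathbb R^n$ given by (4.1), (4.3) has the following properties.*

*i) Every solution is defined and bounded on $[0,\infty)$, and $\omega(x_0)$ is a non-empty, compact, connected, invariant subset of $\Phi$.*

*ii) The set of equilibria is $\Phi$.*

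*iii) Every strict local minimizer is stable. It is locally asymptotically stable if it is an isolated KKT point.*

*iv) $S$ is positively invariant.*

***Part II.*** *With (H1) in place of (A1), (A3) and (A4°), the locally Lipschitz system (4.4), (4.5) has the following properties.*

*i) Every solution is defined and bounded on $[0,\infty)$, $\tau(t)$ converges, and $\operatorname{dist}(x(t),\Phi)\to0$.*

*ii) The set of equilibria is $\Phi\times\mathbb R_+$.*

*iii) For every strict local minimizer $x^*$, the equilibrium $(x^*,0)$ is stable. If $x^*$ is an isolated KKT point, then $x(t)\to x^*$ from all initial states near $(x^*,0)$.*

*iv) If $x(0)\in S$ and $\tau(0)=0$, then $x(t)\in S$ for all $t\ge0$ and $\theta(x(t))$ is non-increasing.*

**Proof:** By Lemma 5.2, Theorems 4.1 and 4.2 apply with $\Phi_F=\Phi$. The remaining assertions about $\omega(x_0)$ hold for any bounded solution. ◁

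**Remark 5.4:** Part I covers every problem covered by [9, Theorem 5.3].

(a) LICQ implies (B1) and (B2) (see Section 6), and (A3) is unchanged.

(b) Assumption (A4) of [9] requires $\theta\le\theta(y_z)$, for some point $y_z$, on the part of $\{V\le V(z)\}$ where
$$\psi_1\nabla\theta\tilde F-D-\psi_2\nabla\theta\nabla V'>0 .$$
Here $\psi_1,\psi_2>0$, and the field $\tilde F$ of [9] satisfies $\nabla V\tilde F\le0$. If $x\notin S$ and $\nabla\theta=-s\nabla V$ with $s>0$, the displayed expression is at least $\psi_2s|\nabla V|^2>0$. So the bound holds at all such points, and (A4°) follows.

(c) In [9], (A1) is stated only for levels $a=\theta(y)$ with $V(y)\le V(z)$. Replacing $z$ by $y$ when $V(y)>V(z)$ shows that this agrees with our version unless $\bar\theta:=\sup\theta$ is finite and not attained. In that case we apply Part I to $-\ln(\bar\theta-\theta)$. This objective has the same KKT points and minimizers, satisfies our (A1), and satisfies (A4°) by (b).

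## 6. Special Cases

*1st Case: Classical constraint qualifications.* The constant rank of the subspace component (CRSC) condition requires the rank in (B2) to be constant on a full neighborhood of $\bar x$. By [5], CRSC follows from each of LICQ, MFCQ, the constant rank condition and relaxed constant positive linear dependence, and for $C^2$ data it implies (B1). Theorem 5.3 therefore holds under any of these conditions. In particular, it holds for arbitrary affine constraints.

*2nd Case: No inequality constraints.* Here (B1) alone suffices. Let $A$ be the Jacobian of $h$, let $x\in S\cap W$, and let $d\ne0$ lie in the range of $A(x)'$. For small $t>0$, let $y_t\in S$ be nearest to $x+td$.

Then $y_t-x=O(t)$ and $A(x)(y_t-x)=O(t^2)$. Hence $d'(y_t-x)=O(t^2)$, and $\operatorname{dist}(x+td,S)\ge t|d|-O(t^2)$. By (B1), $\kappa|A(x)d|\ge|d|$. Thus all non-zero singular values of $A(x)$ are at least $1/\kappa$ on $S\cap W$. Continuity of singular values gives (B2) on a smaller neighborhood.

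*3rd Case: LICQ.* By [9, Lemma 5.2], the algebraic field in [9, formula (5.8)] satisfies (F1) with $\Phi_F=\Phi$. It may replace (5.3) in Part II. This gives a solver in closed form under (H1) and LICQ only.

## 7. Examples

The first example lies outside the scope of [3] and [9]. The other three show limits that no construction can pass.

**Example 7.1:** Let
$$\theta=(x_1-1)^2+(x_2-1)^2,\qquad g=(x_2,\ -x_2,\ x_1x_2,\ -x_1-1)'.$$
Then $S=\{x_2=0,\ x_1\ge-1\}$, $\Phi=\{(1,0)'\}$ and $\operatorname{dist}(x,S)\le\rho(x)$. At each feasible point $J=\{1,2,3\}$. These three gradients have rank 1 when $x_2=0$ and rank 2 otherwise. So (B1) and (B2) hold, whereas CRSC and MFCQ fail at every feasible point.

Assumption (A1) is clear. We have
$$\nabla V(x)x=x_2^2+2\big((x_1x_2)^+\big)^2-x_1(-x_1-1)^+,$$
which is positive outside $S$. This gives (A3). It also gives $\nabla\theta(x)x\le0$ on $\Gamma$, that is, $|x|^2\le x_1+x_2$. Hence $\theta\le2$ on $\Gamma$. By Part I with $\beta\equiv3$, the point $(1,0)'$ is globally asymptotically stable.

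The safe gradient flow [3] projects $-\nabla\theta'$ onto $\{d:\nabla g_jd\le-\alpha g_j\text{ for all }j\}$. The first three constraints read $d_2=-\alpha x_2$ and $x_2d_1\le0$. For every $\alpha>0$ and $\eta>0$, its solution from $(0,\eta)'$ is $(0,\eta e^{-\alpha t})'$. The limit is not a KKT point. ◁

**Example 7.2 (neither (B1) nor (B2) can be deleted):** For $h=x_1^2$ and $\theta=x_1+x_2^2$, (H1) and (B2) hold but $\Phi$ is empty.

Next let
$$\theta=(x_1-1)^2+x_2^2,\qquad g=(x_2-x_1^2,\ -x_2-x_1^2)'.$$
Then (H1) holds, (B1) holds with $\kappa=1$, and $0\in S\setminus\Phi$. Let $f$ be any locally Lipschitz field leaving $S$ positively invariant. At the boundary points $(t,\pm t^2)$, invariance requires $\pm f_2\le2tf_1$. Taking $t=0$ gives $f_2(0)=0$. Adding the two inequalities gives, with a local Lipschitz constant $L$,
$$2t\big(f_1(t,t^2)+f_1(t,-t^2)\big)\ge f_2(t,t^2)-f_2(t,-t^2)\ge-2Lt^2 .$$
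Dividing by $|t|$ and letting $t\to0$ from both sides gives $f_1(0)=0$. So the origin is an equilibrium, and Properties 1, 2 and 5 are incompatible.

The argument also applies to a system with additional states that leaves $S\times\{0\}$ invariant, by restriction to that set. ◁

**Example 7.3 (cone continuity is not sufficient):** The cone-continuity property at $\bar x$ requires every limit of vectors $C(x^i)'\mu^i$, with $x^i\to\bar x$ and $\mu^i\ge0$ supported in $I(\bar x)$, to lie in the cone of the active gradients at $\bar x$. It is the weakest condition under which approximate KKT points are KKT points [6].

Let $\zeta(t)=t^7\sin(t^{-3})$ and $\zeta(0)=0$. Then $d\zeta/dt=O(|t|^3)$, while $d^2\zeta/dt^2$ is unbounded as $t\to0^+$. Consider the $C^2$ data
$$\theta=-x_1,\qquad h=x_1^8\big(x_2-\zeta(x_1)\big)+x_2^3-\zeta(x_1)^3,\qquad g=(x_2-x_1^3,\ -x_2-x_1^3,\ -x_1,\ x_1-\tfrac12)'.$$
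The set $S$ is the graph of $\zeta$ over $[0,\frac12]$, and LICQ holds on $S\setminus\{0\}$. At the origin the active gradients generate the cone $\{v_1\le0\}$, so $0\notin\Phi$.

Near the origin, $\partial_2h=x_1^8+3x_2^2$ and
$$|\partial_1h|\le8|x_1|^7|x_2|+O(|x_1|^{11})=O(|x_1|^3)\,\partial_2h .$$
For small $x\ne0$, the vector $d(x)=(1,-\partial_1h/\partial_2h)'$ therefore satisfies $\nabla h\,d=0$ and $\nabla g_jd\le0$ for $j=1,2,3$. Since $d(x)\to(1,0)'$, cone continuity holds at the origin too.

A locally Lipschitz field leaving $S$ positively invariant satisfies $f_2=(d\zeta/dt)f_1$ at $(t,\zeta(t))$ for $0<t<\frac12$. Hence $f_2(0)=0$. If $f_1(0)\neq0$, then $d\zeta/dt=f_2/f_1$ would be Lipschitz for small $t>0$, which is false. The origin is again a spurious equilibrium. ◁

**Example 7.4 (the additional state is necessary):** Let $n=1$, $\theta=(x^2-4)^2$ and $g=(x^2-1)(x^2-9)$. Then $S=[-3,-1]\cup[1,3]$ and $\Phi=\{-2,2\}$. All assumptions of [9, Theorem 5.3] hold except (A3).

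Consider a locally Lipschitz system with state $(x,z)$ and $z(0)=0$, where $z$ has any finite dimension, possibly zero. Suppose that every $x(t)$ approaches $\Phi$ and that no solution leaves $S$ after entering it. The initial points attracted to $2$ and to $-2$ then partition $\mathbb R$ into two non-empty sets. Both are open by continuous dependence, because each solution enters the interior of a component of $S$. This is impossible.

Thus Part II is false without an additional state. Moreover, no number of additional states allows its assertion iv) to hold for all initial values of those states. ◁

## 8. Concluding Remarks

Global dynamical solvers exist under an error bound and a rank condition along the feasible set. With one additional state, the only global hypothesis needed is (H1).

The generality has a cost. Formula (5.2) is a spherical mean of values of a convex program, so it is more expensive than the algebraic formula available under LICQ. The search in Part II may be very long, and we claim no convergence rate. Finally, although neither (B1) nor (B2) can be deleted, we do not claim that they are necessary for each individual problem. An exact description of the constraint systems that admit a solver remains open.

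## References

[1] D. R. Agrawal, H. Lee and D. Panagou, "Reformulations of Quadratic Programs for Lipschitz Continuity", arXiv:2508.18530.

[2] M. Alamir, "NLP Solutions as Asymptotic Values of ODE Trajectories", arXiv:1501.04056.

[3] A. Allibhoy and J. Cortés, "Control-Barrier-Function-Based Design of Gradient Flows for Constrained Nonlinear Programming", *IEEE Transactions on Automatic Control*, 69, 2024.

[4] R. Andreani, M. da Rosa and L. D. Secchin, "A New Constant-Rank-Type Condition Related to MFCQ and Local Error Bounds", Optimization Online, 2025, revised 2026.

[5] R. Andreani, G. Haeser, M. L. Schuverdt and P. J. S. Silva, "Two New Weak Constraint Qualifications and Applications", *SIAM Journal on Optimization*, 22, 2012.

[6] R. Andreani, J. M. Martínez, A. Ramos and P. J. S. Silva, "A Cone-Continuity Constraint Qualification and Algorithmic Consequences", *SIAM Journal on Optimization*, 26, 2016.

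[7] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.

[8] A. Ilchmann, "Universal Adaptive Stabilization of Nonlinear Systems", *Dynamics and Control*, 7, 1997.

[9] I. Karafyllis and M. Krstic, "Global Dynamical Solvers for Nonlinear Programming Problems", arXiv:1512.06955.

[10] T. Luo, Y. Wu, F. Chen and H. Qi, "Timed Recovery Safe Gradient Flows for Constrained Nonlinear Programming", arXiv:2610.32089.

[11] B. Mårtensson, "The Order of Any Stabilizing Regulator Is Sufficient a Priori Information for Adaptive Stabilization", *Systems and Control Letters*, 6, 1985.

[12] P. Mestres, A. Allibhoy and J. Cortés, "Regularity Properties of Optimization-Based Controllers", *European Journal of Control*, 2025.

[13] S. J. Wright, "Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution", *Computational Optimization and Applications*, 11, 1998.

## Appendix

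**Proof of Theorem 3.1:** Since $V$ is non-increasing, a solution lies outside $S$ on an initial time interval and in $S$ afterwards; either part may be empty. While the solution is in $U$, (3.1) bounds the derivative of $\theta+K\rho$ by $-r$ on each part. By continuity, as long as the solution has stayed in $U$,
$$\theta(x(t))+K\rho(x(t))+\int_0^tr(x(s))\,ds\le\theta(x(0))+K\rho(x(0)). \tag{A.1}$$

In case (a), $r(x(t))$ is integrable by (A.1). It is also uniformly continuous, so it tends to $0$.

For (b), let $\theta^*$ be the value of $\theta$ on $X$. We may assume that the closed $\varepsilon$-neighborhood of $X$ lies in the interior of $U$. The compact sets
$$Z_\eta:=\{x\in U:\rho(x)\le\eta,\ \theta(x)\le\theta^*+\eta\}$$
decrease to $X$ as $\eta\downarrow0$. Fix $\eta\in(0,\varepsilon/2)$ such that $\operatorname{dist}(\cdot,X)<\varepsilon$ and $\theta>\theta^*-\varepsilon/2$ on $Z_\eta$. Choose $\delta\in(0,\varepsilon)$ such that $\rho\le\eta$ and $\theta+K\rho\le\theta^*+\eta$ within distance $\delta$ of $X$.

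By (A.1) and monotonicity of $\rho$, a solution starting there remains in $Z_\eta$ while it is in $U$. It therefore never reaches the boundary of $U$. Then (A.1) gives $\int_0^\infty r\le\eta+\varepsilon/2<\varepsilon$. ◁

**Proof that (4.4) satisfies (Q):** We have $|dq/d\tau|=O(s^{2n-1}/(1+\tau))\to0$. Let $y\in\mathbb R^n$ and $s_0=R>1+|y|$. For $j=1,\dots,n$ in turn, the phase $s^{2j-1}$ increases by at least $2\pi$ on $[s_{j-1},s_{j-1}+2\pi R^{2-2j}]$. So this interval contains a point $s_j$ with $s_j\sin(s_j^{2j-1})=y_j$.

Now $s_n-s_j=O(R^{-2j})$, and the derivative of $s\sin(s^{2j-1})$ is $O(R^{2j-1})$ on $[R,s_n]$. At $s=s_n$, each component of $q$ thus differs from that of $y$ by $O(1/R)$. Let $R\to\infty$. ◁

**Proof of Lemma 5.1:** Write
$$\Lambda(x,v,\mu):=|v-C(x)'\mu|+\sum_j\mu_j|c_j(x)|.$$
Fix $\bar x\in S$, and put $I=I(\bar x)$ and $J=J(\bar x)$. Empty sums are zero.

*Step 1: Two vectors at $\bar x$.* For each $j\in J$, some non-negative combination of the active gradients vanishes and has a positive $j$-th coefficient. Every index with a positive coefficient in such a combination belongs to $J$. Adding these combinations gives numbers $\bar\lambda_j>0$, $j\in J$, with
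$$\sum_{j\in J}\bar\lambda_j\nabla c_j(\bar x)=0. \tag{A.2}$$

For $j\in I\setminus J$, Farkas' lemma gives $\xi_j$ with $\nabla c_i(\bar x)\xi_j\le0$ for all $i\in I$ and $\nabla c_j(\bar x)\xi_j<0$. Let $\bar\xi$ be a small positive multiple of the sum of these vectors. Using (A.2), we obtain
$$|\bar\xi|\le1,\qquad\nabla c_j(\bar x)\bar\xi=0\ \ (j\in J),\qquad c_j(\bar x)+\nabla c_j(\bar x)\bar\xi<0\ \ (j\notin J). \tag{A.3}$$

*Step 2: Continuation along $S$.* Choose $J_0\subseteq J$ indexing a basis of the span of $\{\nabla c_j(\bar x):j\in J\}$. Let $C_0(x)$ consist of the corresponding rows of $C(x)$. Near $\bar x$ define the $C^1$ matrices
$$R:=(C_0C_0')^{-1}C_0,\qquad \Pi:=C_0'R,$$
both understood as zero if $J_0=\emptyset$. We regard vectors indexed by $J_0$ as vectors indexed by $J$, by adding zeros.

By (B2), for $x\in S$ near $\bar x$, the matrix $\Pi(x)$ is the orthogonal projector onto the span of $\{\nabla c_j(x)':j\in J\}$. Put
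$$\lambda(x):=\bar\lambda-R(x)\sum_{j\in J}\bar\lambda_j\nabla c_j(x)',\qquad \xi(x):=(I_n-\Pi(x))\bar\xi .$$
These maps are $C^1$, with $\lambda(\bar x)=\bar\lambda$, $\xi(\bar x)=\bar\xi$ and $|\xi(x)|\le1$. Hence there are $\eta>0$ and a closed ball $B\subset W$ centered at $\bar x$ such that, on $S\cap B$,
$$\lambda_j\ge\eta\ \text{ and }\ \nabla c_j\xi=0\ \ (j\in J),\qquad\sum_{j\in J}\lambda_j\nabla c_j=0,\qquad c_j+\nabla c_j\xi\le-\eta\ \ (j\notin J). \tag{A.4}$$

*Step 3: If $B$ is small, then $c_j=0$ on $S\cap B$ for all $j\in J$.* Under CRSC this is known [5]. Here the constant rank theorem is unavailable, and we use (B1) instead.

Let $\varphi:=-\sum_{j\in J}\lambda_jc_j$. By (A.4), on $S\cap B$,
$$\varphi\ge\eta\sum_{j\in J}|c_j|,\qquad \nabla\varphi=-\sum_{j\in J}c_j\nabla\lambda_j .$$
So $|\nabla\varphi|\le M\varphi$ on $S\cap B$ for some $M>0$. Let $L$ bound the Hessians of all $c_j$ on $B$. Shrink $B$ so that its radius, multiplied by $\kappa\sqrt p\,L$, is at most $1/2$.

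Suppose that $\varphi(x)\exp(-5M|x-\bar x|)$ has a positive maximum over $S\cap B$, attained at $x$. Then $\ell:=|x-\bar x|>0$. For $t\in(0,1)$ put $z_t:=x+t(\bar x-x)$. Both endpoints of this segment are feasible, so
$$c_j(z_t)\le(1-t)c_j(x)+tc_j(\bar x)+Lt\ell^2\le Lt\ell^2\qquad(j=1,\dots,p).$$
By (B1) there is $x_t\in S$ with $|x_t-z_t|\le t\ell/2$. Thus $|x_t-\bar x|\le\ell-t\ell/2$ and $|x_t-x|\le2t\ell$. In particular $x_t\in S\cap B$, and
$$\varphi(x_t)\exp(-5M|x_t-\bar x|)\ge\varphi(x)\exp(-5M\ell)\,\big(1-2Mt\ell-o(t)\big)\big(1+\tfrac52Mt\ell\big).$$
For small $t$ this exceeds the maximum. Hence $\varphi=0$ on $S\cap B$, which proves the assertion.

*Step 4: Bounded minimizers at feasible points.* Let $x\in S\cap B$, and let $\mu\ge0$ satisfy $\Lambda(x,v,\mu)\le\Lambda(x,v,0)=|v|$. By (A.4) and Step 3,
$$|v|\ge(v-C'\mu)'\xi-\mu'c\ge-|v|+\eta\sum_{j\notin J}\mu_j .$$
So $\sum_{j\notin J}\mu_j\le2|v|/\eta$. Since $|C'\mu|\le2|v|$, the vector $y:=\sum_{j\in J}\mu_j\nabla c_j(x)'$ has norm at most a constant times $|v|$.

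Replace $(\mu_j)_{j\in J}$ by
$$R(x)y+\eta^{-1}|R(x)y|\,\lambda(x)\ \ge0 .$$
By (A.4) and $\Pi(x)y=y$, this leaves $C'\mu$ unchanged. By Step 3 it leaves $\Lambda$ unchanged. The infimum may thus be restricted to a compact set $\{\mu\ge0:|\mu|\le M_2|v|\}$, where it is attained. The constant $M_2$ is independent of $x\in S\cap B$ and $v$.

*Step 5: Bounded minimizers at nearby infeasible points.* Let $x\notin S$ be close to $\bar x$, and let $y\in S$ be nearest to $x$. Then $y\in B$ and $|x-y|\le\kappa\rho(x)$. Since $\rho(x)>0$, the infimum at $(x,v)$ is attained at some $\mu$. Let $\tilde\mu$ be the minimizer at $(y,v)$ from Step 4.

There is a constant $L_1$, independent of $x$ and $v$, such that $|\Lambda(x,v,\pi)-\Lambda(y,v,\pi)|\le L_1|x-y||\pi|$ for all $\pi\in\mathbb R^p_+$. Optimality of $\mu$, together with $\Lambda(y,v,\tilde\mu)\le\Lambda(y,v,\mu)$, gives
$$\rho(x)\big(|\mu|^2-|\tilde\mu|^2\big)\le\Lambda(x,v,\tilde\mu)-\Lambda(x,v,\mu)\le L_1\kappa\rho(x)\big(|\mu|+|\tilde\mu|\big).$$
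Hence $|\mu|\le M_2|v|+L_1\kappa$.

*Step 6: Conclusion.* Near a point outside $S$, minimizers exist and satisfy $\rho(x)|\mu|^2\le|v|$. With Steps 4 and 5, this shows that near any pair $(x,v)$ the infimum can be restricted to a fixed compact set of multipliers. Locally, $E$ is therefore a minimum of functions with a common Lipschitz constant. ◁

**Proof of Lemma 5.2:**

*Step 1: Condition (F2).* This is a known consequence of the error bound; we include the argument. Let $x\notin S$ be close to a point of $S$, and let $y\in S$ be nearest to $x$. Taylor's formula, $c_j(y)\le0$ and (B1) give
$$\nabla c_j(x)(x-y)\ge c_j(x)-L\kappa^2\rho^2$$
for a local constant $L$. Multiplying by $c_j(x)^+$ and summing, we get
$$\kappa\rho|\nabla V|\ge\nabla V(x)(x-y)\ge\rho^2-\sqrt p\,L\kappa^2\rho^3 .$$
Thus $|\nabla V|\ge\rho/(2\kappa)$ on a small neighborhood.

*Step 2: The field $Y$ on $S$.* By Lemma 5.1, $e$, $Y$ and $u$ are locally Lipschitz on $\mathbb R^n$. Fix $x\in S$. The infimum in (5.1) is attained, so $e(x)=0$ if and only if $x\in\Phi$. In that case $Y(x)=0$.

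Suppose that $e=e(x)>0$. The function $E(x,\cdot)$ is convex and 1-Lipschitz, and it vanishes at $0$. Increasing $\mu_j$ by $t\ge0$ in (5.1), where now $\rho(x)=0$, shows that
$$E(x,v+t\nabla c_j(x)')\le E(x,v)-tc_j(x). \tag{A.5}$$

For almost every $z$ in the unit ball, $E(x,\cdot)$ is differentiable at $v_z:=-\nabla\theta'+ez/4$. Let $d(z)$ be its gradient there, written as a column. Then $|d(z)|\le1$, and (A.5) gives $c+Cd(z)\le0$. Convexity gives $d(z)'v_z\ge E(x,v_z)\ge3e/4$, so $-\nabla\theta\,d(z)\ge e/2$.

Apply the divergence theorem to the Lipschitz function $z\mapsto E(x,v_z)$. The area of the unit sphere is $n$ times the volume of the unit ball, so $Y(x)$ equals $e$ times the mean of $d(z)$ over the ball. We conclude that
$$CY+ec\le0,\qquad\nabla\theta\,Y\le-e^2/2\qquad\text{on }S. \tag{A.6}$$
In particular, $u=0$ on $S$.

*Step 3: Lipschitz continuity of $F$.* We use an elementary rule. Let $P$, $Q$ and $\Delta\ge0$ be Lipschitz, with $|P|\le M\Delta$ and $|Q|\le M\Delta$. Then $PQ/\Delta$, extended by $0$ where $\Delta=0$, is Lipschitz. Indeed, with subscripts denoting values at two points where $\Delta>0$,
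$$\frac{P_1Q_1}{\Delta_1}-\frac{P_2Q_2}{\Delta_2}=(P_1-P_2)\frac{Q_1}{\Delta_1}+\frac{P_2}{\Delta_2}(Q_1-Q_2)+\frac{P_2}{\Delta_2}\frac{Q_1}{\Delta_1}(\Delta_2-\Delta_1).$$
If $\Delta_2=0<\Delta_1$, then $|P_1Q_1/\Delta_1|\le M|P_1-P_2|$.

Take $\Delta:=(|\nabla V|^2+V^2)^{1/2}$. It is locally Lipschitz and vanishes exactly on $S$, so $G$ is locally Lipschitz outside $S$. Near a point of $S$, Step 2 and (B1) give $u=O(\operatorname{dist}(\cdot,S))=O(\rho)$, and Step 1 gives $\rho=O(\Delta)$. With all quotients extended by zero on $S$,
$$G=\Big(1-\frac14\Big(\frac{\rho\cdot\rho}{\Delta}\Big)^2\Big)Y-\frac{\rho\cdot(u\nabla V'/\Delta)}{\Delta}.$$
Since $|u\nabla V'/\Delta|\le u=O(\Delta)$, the rule applies to each quotient. Hence $G$ and $F$ are locally Lipschitz.

*Step 4: Condition (F1).* Because $(c^+)'c^-=0$,
$$\nabla VY=(c^+)'(CY+ec^-)\le\rho u .$$
So (5.3) gives $\nabla VG\le0$, and therefore $\nabla VF\le0$. Moreover,
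$$\nabla\theta F=-\big((-\nabla\theta G)^+\big)^2\le0 .$$
On $S\setminus\Phi$, (A.6) gives $\nabla\theta F\le-e^4/4<0$. On $\Phi$ we have $Y=0$ and hence $F=0$. Thus (F1) holds and $\Phi_F=\Phi$. ◁
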